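# When does an unknown error variance change the posterior? Sharp thresholds for empirical priors in sparse linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical prior for high-dimensional linear regression gives one posterior when the error variance is known and another when the variance has an inverse gamma prior. We ask when the two merge in total variation, with no condition on the size of the nonzero coefficients. For $s$-sparse signals and arbitrary designs, the worst-case distance has exact order $\min(1,s\log p/\sqrt n)$, and no method that does not know the variance has a better rate. For most values of the tuning parameters, merging persists up to the sharp threshold $s\log p\asymp n^{2/3}$. We also find the threshold for orthogonal designs, and show that the Bernstein–von Mises theorem of Fang and Ghosh holds if and only if the true model has size $o(n^{2/3})$.

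## 1 Introduction

Martin, Mess and Walker [1] introduced an empirical prior for sparse linear regression and developed its theory for a known error variance $\sigma^2$. Martin and Tang [2] used it with an inverse gamma prior on $\sigma^2$, and Martin and Ning [3] expected that an unknown variance would leave its properties intact. Fang and Ghosh [4] took up contraction rates, selection consistency and asymptotic normality, and gave a new proof of each for unknown $\sigma^2$.

These parallel results suggest a more basic question. Are the two posteriors asymptotically the same distribution? If they are, every asymptotic statement about posterior probabilities passes from one to the other. The main case is the one without a beta-min condition, where both posteriors are spread over many models and the model weights depend on the variance.

Let $n$ be the sample size, $p$ the number of covariates and $s$ the sparsity. Under side conditions stated with the theorems, we obtain the following necessary and sufficient conditions for merging in total variation.

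| Setting | Condition | Result |
|---|---|---|
| all designs, fixed tuning parameters | $s\log p=o(n^{1/2})$ | Corollary 1 |
| all designs, most tuning parameters | $s\log p=o(n^{2/3})$ | Corollary 2 |
| orthogonal designs, fixed tuning parameters | $s(\log p)^{7/6}=o(n^{2/3})$ | Theorem 4 |
| both posteriors select the true model | $s=o(n^{2/3})$ | Theorem 5 |

The first threshold cannot be improved by another prior on $\sigma^2$, by a plug-in estimator, or by any other method.

The closest earlier result is Theorem 6 of [4]. It identifies the limit of the posterior under selection consistency and $s=o(\sqrt n/\log n)$. Without selection consistency, Castillo, Schmidt-Hieber and van der Vaart [5] approximate the posterior for Laplace slabs by a mixture of normals when the variance is known. Chae, Lin and Dunson [6], Ning, Jeong and Ghosal [7] and Jeong and Ghosal [8] extend this to unknown error laws or covariances, under sufficient growth conditions. Jeong [9] treats contraction with unknown variance, and Petrone, Rousseau and Scricciolo [10] study merging of Bayes and empirical Bayes posteriors. To our knowledge, neither the thresholds above nor a lower bound over all methods has appeared before.

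Section 2 describes the model. The merging results are stated in Section 3 and the Bernstein–von Mises theorem in Section 4. Section 5 contains the proofs, and Section 6 lists what is left open.

## 2 The Model

We observe $y=X\beta+\sigma z$, where $X$ is an $n\times p$ matrix and $z\sim N_n(0,I_n)$. Models $S\subseteq\{1,\dots,p\}$ have size at most $R$, and any $R$ columns of $X$ are linearly independent. We write $P_S$ for the projection on the span of the columns $X_S$, $\hat\beta_S$ for the least squares estimator, and $\hat y_S=P_Sy$.

### 2.1 The prior

For positive constants $\gamma,a,c_0,a_0,b_0$, the prior of [4] is:

(i) $\beta_S\mid S,\sigma^2\sim N\big(\hat\beta_S,\sigma^2\gamma^{-1}(X_S^TX_S)^{-1}\big)$ and $\beta_{S^c}=0$;

(ii) $\sigma^2\sim IG(a_0,b_0)$;

(iii) $\pi(S)\propto\binom p{|S|}^{-1}(c_0p^a)^{-|S|}$ for $|S|\le R$.

**Remark 1.** In [4], $R$ is the rank of $X$. As in [11], we also allow it to be a smaller bound on the model size. Our upper bounds cover both cases. The designs in Theorem 2 have rank larger than $R$.

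### 2.2 The posterior distribution

The likelihood is raised to a power $0<\alpha<1$. Put
$$q=\frac1{c_0p^a}\Big(\frac{\gamma}{\alpha+\gamma}\Big)^{1/2},\qquad \omega_k=q^k\binom pk^{-1}1\{k\le R\}.$$
Given $\sigma^2$, the posterior is
$$\pi^n(S\mid\sigma^2)\propto\omega_{|S|}e^{-\alpha\|y-\hat y_S\|^2/(2\sigma^2)},\qquad \beta_S\mid S,\sigma^2\sim N\Big(\hat\beta_S,\frac{\sigma^2}{\alpha+\gamma}(X_S^TX_S)^{-1}\Big).$$
We denote this law of $\beta$ by $\Pi^n_\sigma$. It is the known-variance posterior of [1], in the parametrization of [2]. With the prior (ii) and $\nu=a_0+\alpha n/2$,
$$\pi^n(S)\propto\omega_{|S|}\Big(b_0+\frac\alpha2\|y-\hat y_S\|^2\Big)^{-\nu},\qquad \sigma^2\mid S\sim IG\Big(\nu,\ b_0+\frac\alpha2\|y-\hat y_S\|^2\Big).$$
We denote the resulting posterior by $\Pi^n$. In both cases $S$ is almost surely the support of $\beta$.

### 2.3 A bound for the total variation distance

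Let $d(Q,Q')=\sup_A|Q(A)-Q'(A)|$.

**Lemma 1.** *If $Q_t$ has a positive density $f_t$ that is continuously differentiable in $t$, with Fisher information $I(t)$, then*
$$d(Q_t,Q_{t'})\le\frac12\Big|\int_t^{t'}\sqrt{I(u)}\,du\Big|.$$
*In particular, $d\big(N_k(\mu,\Sigma),N_k(\mu,\Sigma/\tau)\big)\le\sqrt{k/8}\,|\log\tau|$.*

Proof: By the Cauchy–Schwarz inequality, $\int|\partial_uf_u|\le\sqrt{I(u)}$. For the normal family, $I(\tau)=k/(2\tau^2)$. ∎

### 2.4 Notations

The data satisfy $y=X\beta^\star+\sigma_0z$, and $S^\star$ is the support of $\beta^\star$. The symbol $E$ denotes expectation over the data. The quantity of interest is the distance between the two laws of $\beta$,
$$\Delta_n=d(\Pi^n,\Pi^n_{\sigma_0}).$$
We write $\ell=\log p$ and $L=s\ell$, where $s$ is an upper bound for $|S^\star|$. The positive constants $c,C$ may change from line to line, and inequalities are asserted for sufficiently large $n$.

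## 3 Merging of the two posteriors

**Regularity conditions:**

(A1) $d_1\le\sigma_0^2\le d_2$ for constants $0<d_1<d_2<\infty$.

(A2) $1\le s\le R$, $R\log p=o(n)$ and $p\ge n$.

These correspond to the conditions of [4] and are assumed throughout. Let $\Theta_n$ be the set of triples $(X,\beta^\star,\sigma_0)$ with $X$ as in Section 2, $|S^\star|\le s$ and $\sigma_0$ as in (A1). There is no eigenvalue condition on $X$ and no condition on the magnitudes of the coefficients.

**Theorem 1.** *For every $0<\alpha<1$ and $\gamma>0$,*
$$\sup_{\Theta_n}E\Delta_n\le C\,\frac{s\log p}{\sqrt n}.$$

To judge this rate, consider all rules $\hat\Pi$ that map $(y,X)$ to a probability measure on $\mathbb R^p$, and define
$$\mathcal R_n=\inf_{\hat\Pi}\sup_{\Theta_n}E\,d(\hat\Pi,\Pi^n_{\sigma_0}).$$

**Theorem 2.** *Let $\alpha\ne1/2$ and $p\ge n^2$. Then*
$$\mathcal R_n\ge c\min\Big(1,\frac{s\log p}{\sqrt n}\Big).$$
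*If $s\log p/\sqrt n\to\infty$, then $\mathcal R_n\to1$.*

**Corollary 1.** *Under the conditions of Theorem 2, $\Pi^n$ attains the minimax rate $\min(1,s\log p/\sqrt n)$. In particular, $\sup_{\Theta_n}E\Delta_n\to0$ if and only if $s\log p=o(\sqrt n)$.*

Proof: $\Pi^n$ is one of the rules $\hat\Pi$. ∎

**Remark 2.** When $\sqrt n\ll s\log p\ll n$, the two posteriors can therefore be asymptotically singular, although the contraction theorems of [1] and [4] give them the same rate.

The design in Theorem 2 is tuned to $\alpha$. The next theorem shows that below $n^{2/3}$ a given design and signal can defeat only a small set of tuning parameters. Let $\mathcal K\subset(0,1)\times(0,\infty)$ be a compact rectangle of positive area.

**Theorem 3.**
$$\sup_{\Theta_n}\iint_{\mathcal K}E\Delta_n\,d\alpha\,d\gamma\le C\Big\{\sqrt{\frac{s\log p}{n}}+\frac{(s\log p)^{3/2}}{n}\Big\}.$$

Let $\Theta_n^\perp\subset\Theta_n$ consist of the triples for which the columns indexed by $S^\star$ are orthogonal to each other and to all other columns.

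**Theorem 4.** *Let $\log p=o(n^{1/4})$.*

*(i) Fix $(\alpha,\gamma)$. If $p^a\gg s$ and $s(\log p)^{7/6}=o(n^{2/3})$, then $\sup_{\Theta_n^\perp}E\Delta_n\to0$.*

*(ii) Fix $(\alpha,\gamma)$ and put $u_n=s(\log p)^{7/6}/n^{2/3}$. There is a sequence of points of $\Theta_n^\perp$ along which $\liminf E\Delta_n>0$ if $\liminf u_n>0$, and $E\Delta_n\to1$ if $u_n\to\infty$.*

*(iii) With $u_n=s\log p/n^{2/3}$, a single sequence gives the conclusion of (ii) for every $(\alpha,\gamma)\in\mathcal K$.*

The condition $p^a\gg s$ is the one in Theorem 2 of [4].

**Corollary 2.** *If $\log p=o(n^{1/4})$, the left side in Theorem 3 tends to zero if and only if $s\log p=o(n^{2/3})$.*

Proof: Sufficiency is Theorem 3. For necessity, apply Theorem 4(iii) and Fatou's lemma along a subsequence. ∎

## 4 Bernstein–von Mises Theorem

Since $\Pi^n_{\sigma_0}$ is a mixture of normals, Theorems 1 and 3 are Bernstein–von Mises theorems of mixture type. When the true model is selected, we can compute the limiting distance exactly. Let $s^\star=|S^\star|$ and
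$$\mathcal N(\sigma^2)=N\Big(\hat\beta_{S^\star},\frac{\sigma^2}{\alpha+\gamma}(X_{S^\star}^TX_{S^\star})^{-1}\Big)\otimes\delta_0,$$
where $\delta_0$ sets the remaining coordinates to zero.

**Theorem 5.** *Suppose $E\pi^n(S^\star)\to1$. Then $E\,d\big(\Pi^n,\mathcal N((1-s^\star/n)\sigma_0^2)\big)\to0$. If also $(s^\star)^{3/2}/n\to h\in[0,\infty]$, then*
$$E\,d\big(\Pi^n,\mathcal N(\sigma_0^2)\big)\to2\Phi\big(h/\sqrt8\big)-1.$$

Thus the condition $s^\star=o(\sqrt n/\log n)$ in Theorem 6 of [4] can be replaced by $s^\star=o(n^{2/3})$, and by nothing weaker. The factor $1-s^\star/n$ is an instance of the underestimation of the variance by conjugate priors discussed in [12].

## 5 Proofs

Define
$$H_S=\frac12\Big(\frac{\|y-\hat y_S\|^2}{\sigma_0^2}-\|z\|^2\Big),\qquad \tau=\frac{\sigma_0^2}{\sigma^2},\qquad B=\frac{b_0}{\sigma_0^2}+\frac\alpha2\|z\|^2.$$
Write $Q_t$ for $\Pi^n_\sigma$ when $t=\alpha\tau$. Its model marginal is $\pi_t(S)\propto\omega_{|S|}e^{-tH_S}$, and $\mathbb E_t,\operatorname{Var}_t$ refer to $\pi_t$. The family $(Q_t)$ depends on $(\alpha,\gamma)$ only through $\gamma/\alpha$. Its Fisher information is
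$$I(t)=\operatorname{Var}_t(H_S)+\frac{\mathbb E_t|S|}{2t^2}.\tag{1}$$
We have $\Pi^n_{\sigma_0}=Q_\alpha$, and $\Pi^n$ is the mixture of the $Q_{\alpha\tau}$ over the posterior of $\tau$. Under $\Pi^n$, the variable $\Gamma=\tau(B+\alpha H_S)$ is Gamma$(\nu,1)$ and independent of $S$. Rearranging gives
$$\tau-1=\frac{\Gamma-B-\alpha\tau H_S}{B}.\tag{2}$$

Fix $\eta>0$ such that $2\eta\le\alpha\le1-3\eta$ on $\mathcal K$, and put $\mathcal I=[\eta,1-2\eta]$. For statements about a fixed $(\alpha,\gamma)$, take any $\mathcal K$ containing it. If $|\tau-1|\le\eta$, then $\alpha\tau\in\mathcal I$.

**Lemma 2.** *The following hold uniformly over $\Theta_n$ and $\mathcal K$.*

*(i) There is a random variable $M\ge1$, depending on $(\alpha,\gamma)$ only through $\gamma/\alpha$, such that $EM^2\le CL^2$ and, for all $t\in\mathcal I$,*
$$\mathbb E_tH_S^2\le CM^2,\qquad \mathbb E_t|S|\le M.$$

*(ii) Put $\delta=n^{-1/2}+\big|\|z\|^2/n-1\big|+M/n$. Outside an event of probability at most $C/n$, which does not depend on $(\alpha,\gamma)$,*
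$$\Pi^n(|\tau-1|>\eta)\le\frac Cn,\qquad \int_{|\tau-1|\le\eta}(\tau-1)^2\,d\Pi^n\le C\delta^2.$$

Proof: With $b=(I-P_S)X\beta^\star/\sigma_0$, we have $2H_S=\|b\|^2+2b^Tz-\|P_Sz\|^2$. The last two terms are independent, so for $0<t<1$,
$$Ee^{-tH_S}=(1-t)^{-|S|/2}e^{-t(1-t)\|b\|^2/2}\le(1-t)^{-|S|/2}.\tag{3}$$
Also $H_{S^\star}\le0$ and $e^{-CL}\le\omega_{|S^\star|}\le1$.

(i) Let $Y=\sum_S\omega_{|S|}e^{|S|}(1+e^{-(1-\eta)H_S})\ge1$. By (3), $EY\le2\sum_k(eq/\sqrt\eta)^k\le4$. Hence $M=1+\log(Y/\omega_{|S^\star|})$ satisfies $EM^2\le CL^2$.

For $t\in\mathcal I$ and real $x$, we have $e^{\eta|x|-tx}\le1+e^{-(1-\eta)x}$. The normalizing constant of $\pi_t$ is at least $\omega_{|S^\star|}$. Therefore $\mathbb E_te^{\eta|H_S|+|S|}\le e^M$, which gives both moment bounds.

(ii) Let $\epsilon=\eta/20$, and consider the event
$$\big|\|z\|^2-n\big|\le\epsilon n,\qquad \min_{|S|\le R}H_S\ge-\epsilon n.$$
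By Chebyshev's inequality and (3) with $t=1/2$, its complement has probability at most $C/n+(2p)^Re^{-\epsilon n/2}\le C/n$. On the event,
$$\pi^n(H_S>\epsilon n)\le2e^{CL}(1+\alpha\epsilon n/B)^{-\nu}\le e^{-cn}.$$
If $|H_S|\le\epsilon n$, then $|(B+\alpha H_S)/\nu-1|\le4\epsilon$. Since $\Pi^n(|\Gamma/\nu-1|>\epsilon)\le C/n$, the first bound follows.

On $\{|\tau-1|\le\eta\}$, (2) gives $|\tau-1|\le C(|\Gamma-\nu|+|\nu-B|+|H_S|)/n$. Given $\tau$, the law of $S$ is $\pi_{\alpha\tau}$. Squaring and using (i) gives the second bound. ∎

**Proof of Theorem 1:**

Work on the event of Lemma 2(ii). Convexity of $d$, Lemma 1, Fubini's theorem and Markov's inequality give
$$\begin{aligned}\Delta_n&\le\frac Cn+\frac12\int_{\mathcal I}\sqrt{I(t)}\ \Pi^n\big(|t-\alpha|\le|\tau-1|\le\eta\big)\,dt\\&\le\frac Cn+C\int_{\mathcal I}\sqrt{I(t)}\,\min\Big\{1,\frac{\delta^2}{(t-\alpha)^2}\Big\}\,dt.\end{aligned}\tag{4}$$
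The minimum integrates to $4\delta$ over the real line, and $I(t)\le CM^2$ by (1). Thus $\Delta_n\le C/n+CM\delta$. Since $E\delta^2\le C(n^{-1/2}+L/n)^2$, we obtain
$$E\Delta_n\le C(L/\sqrt n+L^2/n).$$
As $\Delta_n\le1$, the second term can be absorbed in the first. ∎

**Proof of Theorem 2:**

We construct several families of models whose residual sums of squares differ greatly, but whose total posterior weights fluctuate little. The block structure resembles a sparse superposition code [13], and Step 3 is the second moment argument familiar from the random energy model [14]. Hiding a random signal in the noise variance is a device used in [15].

By scale equivariance of $\Pi^n_{\sigma_0}$, we may assume $d_1<1<d_2$. Fix an integer $G\ge2$ and put
$$\zeta=\alpha-\tfrac12,\qquad \epsilon=\frac{\min(a,1)}{10},\qquad \kappa=\frac{\epsilon}{48G},\qquad r=\min(s,\lfloor\sqrt n\rfloor).$$
Let $v=v_n>0$, to be chosen later, satisfy
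$$nv\to\infty,\qquad nv\le\kappa r\ell,\qquad Rv^2\to0.\tag{5}$$

*Step 1: the design.* Split $\mathbb R^n$ into orthogonal subspaces $\mathcal E,\mathcal F,\mathcal W$ of dimensions $(G+1)r$, $R$ and $D\sim n$. Let $e_l,f_{g,l}$, for $l\le r$ and $g\le G$, be an orthonormal basis of $\mathcal E$. Define
$$u_{g,l}=e_l+n^{-2}\Big(f_{g,l}-\frac1r\sum_{l'}f_{g,l'}\Big),\qquad u=\sum_le_l.$$
Then
$$\sum_{g,l}\theta_{g,l}u_{g,l}=u\iff\theta_{g,l}=\theta_g\text{ for all }g,l,\text{ with }\sum_g\theta_g=1.\tag{6}$$

For each pair $(g,l)$, called block $l$ of group $g$, the design has $m_g$ *core* columns $u_{g,l}+K^{-1}w$. Here $K$ is large, and the vectors $w$ are independent $N(0,(gv/r)I_{\mathcal W})$. The remaining columns are in general position in $\mathcal F$. Any $R$ columns are almost surely linearly independent.

A *transversal* of group $g$ consists of one column from each of its blocks. Let $\mathcal T_g$ be the set of these transversals. For $T\in\mathcal T_g$, the sum $w_T$ of its vectors $w$ is $N(0,gvI_{\mathcal W})$.

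To specify $m_g$, define
$$\phi(t,x;Z)=-\frac D2\log(1+tx)+\frac{t^2xZ}{2(1+tx)}.$$
We have $\phi(t,0;Z)=0$, and differentiation gives
$$|\partial_x\phi|\le16n\qquad(0<t\le4,\ x\ge0,\ 0\le Z\le2n),\tag{7}$$
$$\partial_t\phi=nx(\zeta+o(1))\qquad(t\to\alpha,\ x\to0,\ Z/n\to1).\tag{8}$$
Put $c_g=-|\zeta|g^2/2$ if $\zeta>0$, and $c_g=-|\zeta|(G+1-g)^2/2$ if $\zeta<0$. For $i\le G$, the function $g\mapsto c_g+\zeta ig$ has a unique maximizer $g(i)$, equal to $i$ or $G+1-i$ respectively. Set
$$\psi_g=\alpha nv^2c_g-\phi(\alpha,gv;D),\qquad m_g=\lceil rp^{3\epsilon}e^{\psi_g/r}\rceil.$$
By (5) and (7), $|\psi_g|\le\epsilon r\ell$. Hence
$$rp^{2\epsilon}\le m_g\le2rp^{4\epsilon},\qquad r\log m_g=r\log(rp^{3\epsilon})+\psi_g+o(1).$$
The number of core columns is $p_0\le2Gnp^{4\epsilon}<p$.

Let $\mathbb P_0$ be the reference law under which $y=Ku+z$, with $z$ standard normal and independent of the design. Let $\bar z$ be the projection of $z$ on $\mathcal W$. Write $\phi(t,x)=\phi(t,x;\|\bar z\|^2)$ and $V(w)=(\|\bar z-w\|^2-\|\bar z\|^2)/2$. A Gaussian integral gives
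$$E\big[e^{-tV(w)}\mid\bar z\big]=e^{\phi(t,x)}\quad\text{for }w\sim N(0,xI_{\mathcal W}).\tag{9}$$

*Step 2: the limit $K\to\infty$.* Keep $n$, $z$ and the vectors $w$ fixed. Let $T$ be a set of at most $R$ core columns $u_j+K^{-1}w_j$. If $T$ contains no transversal, then $u$ is outside the span of the $u_j$ by (6), and $\|y-\hat y_T\|\to\infty$.

Otherwise, write the regression coefficients as $K\theta+\theta'$. Here $\sum\theta_ju_j=u$, and $\theta'$ is orthogonal to the kernel of $\theta\mapsto\sum\theta_ju_j$. The residual in $\mathcal E$ keeps the minimizing $\theta'$ bounded, so its contribution in $\mathcal W$ vanishes. Thus $\|y-\hat y_T\|^2\to\|z\|^2+2U_T$, where
$$U_T=-\tfrac12\|P'_Tz\|^2+\min\Big\{V\Big(\sum\theta_jw_j\Big):\sum\theta_ju_j=u\Big\}$$
and $P'_T$ projects on the span of the $u_j$, $j\in T$.

For $T\in\mathcal T_g$, this reads $U_T=V(w_T)-\frac12\|P'_gz\|^2$, where the projection $P'_g$ depends only on $g$. The $P'_g$ differ by $O(n^{-2})$ in operator norm, so the numbers $\|P'_gz\|^2$ differ by $o_P(1)$.

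Let $\tilde\pi_t$, with $t=\alpha/\sigma^2$, be the limiting law of the core part of $S$ under $\Pi^n_\sigma$. Summing over sets $F$ of non-core columns gives
$$\tilde\pi_t(T)\propto\Omega_t(|T|)e^{-tU_T},\qquad \Omega_t(k)=\sum_F\omega_{k+|F|}e^{t\|P_Fz\|^2/2}.$$
Since $\omega_{k+1}\le(2qR/p)\omega_k$,
$$\Omega_t(r+k)\le(2qR/p)^k\,\Omega_t(r).\tag{10}$$

*Step 3: the weight of a group.* Put $Z_g(t)=m_g^{-r}\sum_{T\in\mathcal T_g}e^{-tV(w_T)}$. We claim that for every deterministic sequence $t\in(0,2]$,
$$Z_g(t)e^{-\phi(t,gv)}\to1\quad\text{in }\mathbb P_0\text{-probability}.\tag{11}$$
Condition on $\bar z$ with $\|\bar z\|^2\le2n$. By (9), the left side has mean one.

Suppose $T,T'\in\mathcal T_g$ share $k$ columns. Put $x_0=kgv/r$ and $\tilde t=t/(1+t(gv-x_0))$. Integrating first over the unshared columns, and then using (9), (7) and (5), we find
$$\frac{E[e^{-tV(w_T)-tV(w_{T'})}\mid\bar z]}{e^{2\phi(t,gv)}}=e^{\phi(2\tilde t,x_0)-2\phi(\tilde t,x_0)}\le e^{48nx_0}\le p^{\epsilon k}.$$
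For a uniformly chosen pair of transversals, $k$ is Binomial$(r,1/m_g)$. The second moment of the left side of (11) is therefore at most $(1+p^\epsilon/m_g)^r\to1$. This proves (11).

*Step 4: larger sets are negligible.* Let $t\to\alpha$ and put $\bar t=(1+\alpha)/2$. Condition on $\bar z$ with $\|\bar z\|^2\le2n$ and $t\|\bar z\|^2\le\bar tD$, an event of probability tending to one.

Suppose $T$ contains a transversal of group $g$ and $|T|=r+k\le R$. Let $\theta^0$ minimize the variance of $\sum\theta_jw_j$ subject to $\sum\theta_ju_j=u$, and write $\sum\theta^0_jw_j\sim N(0,x_TI_{\mathcal W})$. Then
$$0\le gv-x_T\le kgv/r.$$
The first inequality follows by using the transversal. The second is trivial for $k\ge r$. For $k<r$, no other group has a transversal in $T$. At least $r-k$ blocks of group $g$ then contribute a single column, whose coefficient is one by (6).

By minimality, $\sum\theta_j^0w_j$ is uncorrelated with every $\sum\theta_jw_j$ for which $\sum\theta_ju_j=0$. It is therefore independent of the subspace $\mathcal L$ formed by these vectors. This subspace is uniformly distributed in $\mathcal W$. If its dimension is $k_2$, then $P'_T-P'_g$ is a projection of rank $k_1=k-k_2$.

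Let $V_T$ be the minimum in the definition of $U_T$. Integrating in the orthogonal complement of $\mathcal L$ gives
$$E[e^{-tV_T}\mid\bar z,\mathcal L]\le e^{\phi(t,x_T)}(1+tx_T)^{k_2/2}e^{t\|P_{\mathcal L}\bar z\|^2/2}.$$
The ratio $\|P_{\mathcal L}\bar z\|^2/\|\bar z\|^2$, multiplied by an independent $\chi^2_D$ variable, is $\chi^2_{k_2}$. By Jensen's inequality, the last factor has conditional mean at most $(1-\bar t)^{-k_2/2}$. Independently, $e^{t\|(P'_T-P'_g)z\|^2/2}$ has mean $(1-t)^{-k_1/2}$. With (7), this yields
$$E\big[e^{-tU_T-t\|P'_gz\|^2/2-\phi(t,gv)}\mid\bar z\big]\le(Cp^\epsilon)^k.$$

There are at most $m_g^rp_0^k$ such sets. Since $p\ge n^2$,
$$\sum_{k\ge1}(Cp^\epsilon p_0qR/p)^k\le\sum_{k\ge1}(Cp^{5\epsilon-a})^k\to0.$$
By (10), (11) and Markov's inequality, $\tilde\pi_t(\bigcup_g\mathcal T_g)\to1$ in probability.

Now put $\sigma_i^2=1-iv$ and $t_i=\alpha/\sigma_i^2$ for $i\le G$. We have $\|\bar z\|^2-D=O_P(\sqrt n)$. By (8), (11) and the choice of $m_g$, up to a term not depending on $g$,
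$$\log\tilde\pi_{t_i}(\mathcal T_g)=\alpha nv^2\{c_g+\zeta ig+o(1)\}+O_P(v\sqrt n)+o_P(1).\tag{12}$$

*Step 5: the variances cannot be distinguished.* Under $\mathbb P_i$, draw $T$ uniformly from $\mathcal T_i$, let $\beta^\star$ equal $K$ on $T$ and zero elsewhere, and let $\sigma_0=\sigma_i$. This is a point of $\Theta_n$, and $X\beta^\star=Ku+w_T$. We regard $\mathbb P_0,\dots,\mathbb P_G$ as laws of the vectors $w$ and $y-Ku$. As such, they do not depend on $K$.

Consider the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the vectors $w$ and the $\mathcal W$-component of $y$. It equals $Z_i(\sigma_i^{-2})$ times a function of $\bar z$. Its mean given $\bar z$ is one, because $\sigma_i^2+iv=1$. It is therefore the ratio in (11), and tends to one in $L^1(\mathbb P_0)$ by Scheffé's lemma. By Lemma 1, the other $O(R)$ coordinates add $O(v\sqrt R)$ to the total variation distance. Hence
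$$d(\mathbb P_i,\mathbb P_0)\to0.\tag{13}$$

*Step 6: the case $L/\sqrt n\to\infty$.* Take $v=\min\{\kappa r\ell/n,(nR)^{-1/4}\}$. Then (5) holds and $v\sqrt n\to\infty$. By (12), $\tilde\pi_{t_i}(\mathcal T_{g(i)})\to1$ in $\mathbb P_0$-probability.

The sets $\mathcal T_{g(i)}$ are disjoint, so any $\hat\Pi$ gives them total mass at most one. Average its risk over $\mathbb P_1,\dots,\mathbb P_G$, replace each law by $\mathbb P_0$, and let $K\to\infty$ with $n$ fixed. This gives
$$\mathcal R_n\ge\frac1G\sum_i\int\tilde\pi_{t_i}(\mathcal T_{g(i)})\,d\mathbb P_0-\frac1G-\max_id(\mathbb P_i,\mathbb P_0)=1-\frac1G-o(1).$$
Since $G$ is arbitrary, $\mathcal R_n\to1$.

*Step 7: the rate.* Take $G=2$ and $nv=\min(\kappa r\ell,\sqrt n)$. Then (5) holds and
$$\kappa\min(1,L/\sqrt n)\le v\sqrt n\le1.$$
By (12), the log odds of $\mathcal T_1$ against $\mathcal T_2$ under $\tilde\pi_{t_1}$ are $O_P(1)$. By (8) and (11),
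$$Z_g\big(t_1\pm1/(nv)\big)/Z_g(t_1)\to e^{\pm g\zeta}$$
in probability. So under $\tilde\pi_{t_1}(\cdot\mid\mathcal T_g)$, the mean of $\cosh\{V(w_T)/(nv)+g\zeta\}$ tends to one. Define
$$A_g=\{T\in\mathcal T_g:|V(w_T)+g\zeta nv|\le|\zeta|nv/4\}.$$
With $\mathbb P_0$-probability at least $0.9$, both $A_1$ and $A_2$ have $\tilde\pi_{t_1}$-mass at least $c$, and $\operatorname{sign}(\zeta)(U_T-U_{T'})\ge|\zeta|nv/3$ for all $T\in A_1$ and $T'\in A_2$.

On this event, changing $t_1$ to $t'=t_1(1+n^{-1/2})$ moves the log odds of $A_1$ against $A_2$ by at least $x=\alpha|\zeta|v\sqrt n/3$. One of the two log masses moves by at least $x/2$. Thus
$$d(\tilde\pi_{t_1},\tilde\pi_{t'})\ge c(1-e^{-x/2})\ge cv\sqrt n.$$
Let $\mathbb P_1'$ be $\mathbb P_1$ with the noise variance changed to $\alpha/t'$. Lemma 1 and convexity give $d(\mathbb P_1,\mathbb P_1')\le8^{-1/2}$. The triangle inequality, the limit $K\to\infty$ and (13) now give
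$$2\mathcal R_n\ge\int d(\tilde\pi_{t_1},\tilde\pi_{t'})\,d(\mathbb P_1\wedge\mathbb P_1')\ge cv\sqrt n\,\big(0.9-8^{-1/2}-o(1)\big).\qquad∎$$

**Proof of Theorem 3:**

We integrate the variance of the energy over the temperature, a standard device for spin glasses [16]. Since $\frac d{dt}\mathbb E_tH_S=-\operatorname{Var}_t(H_S)$, (1) and Lemma 2(i) give $\int_{\mathcal I}I(t)\,dt\le CM$.

Fix the ratio $\gamma/\alpha$. Then $I$, $M$ and $\delta$ do not depend on $\alpha$. Integrating (4) along the part of this ray inside $\mathcal K$ gives
$$\int\Delta_n\,d\alpha\le\frac Cn+C\delta\int_{\mathcal I}\sqrt{I(t)}\,dt\le\frac Cn+C\delta\sqrt M$$
on the event of Lemma 2(ii). The expectation is at most $C\sqrt L(n^{-1/2}+L/n)$, uniformly in the ratio. It remains to integrate over the ratio, whose range and Jacobian are bounded. ∎

**Proof of Theorem 4:**

Relabel so that $S^\star=\{1,\dots,r\}$, and put $F=S\setminus S^\star$. For $j\le r$, write $y_j=X_j^Ty/(\sigma_0\|X_j\|)=\mu_j+z_j$, where the $z_j$ are independent $N(0,1)$. Orthogonality gives
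$$2H_S=\sum_{j\in S^\star\setminus S}y_j^2-\sum_{j\le r}z_j^2-\|P_Fz\|^2.\tag{14}$$
Let $\varrho_j=\pi_t(j\in S\mid S\setminus\{j\})$. If $k=|S\setminus\{j\}|<R$, then
$$\operatorname{logit}\varrho_j=\frac{ty_j^2}2-\lambda_k,\qquad \lambda_k=\log\frac{p-k}{q(k+1)}\in[a\ell-C,\,(1+a)\ell+C].\tag{15}$$

For $i\le r$, we have $\omega_{i+k}/\omega_i\le q^k\binom{r+k}k/\binom{p-r}k$. Comparing each $S$ with $S\cap S^\star$ and using the chi-squared moment generating function, we get
$$E\sup_{t\in\mathcal I}\mathbb E_t\big[e^{|F|+\eta\|P_Fz\|^2/2}1\{F\ne\emptyset\}\big]\le\sum_{k\ge1}\binom{r+k}k\Big(\frac{eq}{\sqrt\eta}\Big)^k=\Big(1-\frac{eq}{\sqrt\eta}\Big)^{-r-1}-1.\tag{16}$$
Put $A=16(1+a)/\eta$ and $J_1=\{j\le r:y_j^2\ge A\ell/4\}$. Whenever (15) applies, $1-\varrho_j\le Cp^{-1-a}$ for $j\in J_1$ and $t\in\mathcal I$.

*Part (i).* Here $rq\to0$. By (16) and the last bound, the event $\{J_1\subseteq S\subseteq S^\star\}$ has $\pi_t$-mass $1-o_P(1)$, uniformly in $t\in\mathcal I$. Condition every $Q_t$ on this event, and let $I'(t)$ be the information of the resulting family. It is given by (1) with conditional moments. The argument for (4) gives
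$$\Delta_n\le o_P(1)+C\delta\sup_{t\in\mathcal I}\sqrt{I'(t)}.\tag{17}$$

All sums and products in this part run over $j\in S^\star\setminus J_1$. We use the identity $\binom pk^{-1}=(p+1)\int_0^1\vartheta^k(1-\vartheta)^{p-k}d\vartheta$. Given the latent variable $\vartheta$, the indices $j$ are included independently, with probabilities $\rho_j$ satisfying
$$\operatorname{logit}\rho_j=\operatorname{logit}\vartheta+\log q+ty_j^2/2.$$
The density of $\vartheta$ is
$$e^{-\Lambda(\vartheta)}\propto\vartheta^{|J_1|}(1-\vartheta)^{p-r}\prod_j\big(1-\vartheta+\vartheta qe^{ty_j^2/2}\big).$$
Since $p\ge2r$,
$$\Lambda''(\vartheta)\ge\frac{(p-r)\vartheta^2+\sum(\rho_j-\vartheta)^2}{\vartheta^2(1-\vartheta)^2}\ge\frac{\sum\rho_j^2}{2\vartheta^2(1-\vartheta)^2}.$$
The Brascamp–Lieb inequality [17] states that $\operatorname{Var}f\le\mathbb E[(f')^2/\Lambda'']$ for a density $e^{-\Lambda}$ on an interval with $\Lambda''>0$. Apply it to $f=\sum y_j^2\rho_j$. With (14) and the law of total variance, the conditioned family satisfies
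$$\operatorname{Var}(2H_S)\le\mathbb E\sum y_j^4\rho_j(1-\rho_j)+2\,\mathbb E\frac{\{\sum y_j^2\rho_j(1-\rho_j)\}^2}{\sum\rho_j^2},\tag{18}$$
where $\mathbb E$ is over $\vartheta$. If the sums are empty, the variance is zero.

Let $W$ be the maximum over integers $i\ge0$ of $\sum y_j^2\,1\{i\le y_j^2<i+1\}$. We have $\rho(1-\rho)\le e^{-|\operatorname{logit}\rho|}$. Summing a geometric series over $i$ gives the first of the following bounds, and $y_j^2\le A\ell$ gives the second. For all $x>0$,
$$\sum_{\rho_j\le x}y_j^2\rho_j(1-\rho_j)\le CxW,\qquad \sum_{\rho_j>x}y_j^2\rho_j\le\frac{A\ell}x\sum\rho_j^2.$$
Taking $x=1$ bounds the first term of (18) by $C\ell W$. Optimizing over $x$ gives the same bound for the second term. Thus $I'(t)\le C(\ell W+s)$.

The number of $j$ with $i\le y_j^2<i+1$ is a sum of independent indicators with mean at most $s/\sqrt{i+1}$. By Chernoff's bound, it exceeds $2s/\sqrt{i+1}+\ell$ with probability at most $e^{-\ell}$. Only $i\le A\ell/4$ matter, so $W\le C(s\sqrt\ell+\ell^2)$ with probability tending to one. By (17),
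$$\Delta_n\le o_P(1)+O_P\Big\{\Big(\frac1{\sqrt n}+\frac{s\ell}n\Big)\big(\sqrt s\,\ell^{3/4}+\ell^{3/2}\big)\Big\}.$$
All four products vanish when $s\ell^{7/6}=o(n^{2/3})$ and $\ell=o(n^{1/4})$. The bounds are uniform over $\Theta_n^\perp$, which proves (i).

*Parts (ii) and (iii).* Take $r=\min(\lfloor s/2\rfloor,\lfloor n^{3/4}/\ell\rfloor)$. Then $r\ell^2/n\to0$, $r\ell\gg\sqrt n$ and $r/\ell\to\infty$. The hypothesis on $u_n$ remains true when $s$ is replaced by $r$.

For (iii), set $\mu_j=\sqrt{A\ell j/r}$ for $j\le r$. For (ii), change $\mu_j$ to $\sqrt{2\lambda_r/\alpha}$ for $j>7r/8$. Define
$$J=\{j\le r:|\alpha y_j^2/2-\lambda_r|\le1\},\qquad N=|J|.$$
This set is disjoint from $J_1$. Membership means that $|y_j|$ lies in an interval of length of order $\ell^{-1/2}$, located between $c\sqrt\ell$ and $\sqrt{A\ell}/2$.

In (iii), every unit interval contains at most $Cr/\sqrt\ell$ of the $\mu_j$, and one at that location contains at least $cr/\sqrt\ell$. In (ii), a fixed fraction of the $\mu_j$ lie at that location. Since $\operatorname{Var}N\le EN$, with probability tending to one,
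$$N\asymp r/\sqrt\ell\ \text{ in (ii)},\qquad N\asymp r/\ell\ \text{ in (iii)}.\tag{19}$$

We first locate $\tau$. Let $J_0=\{j\le r:a\ell/8\le y_j^2\le a\ell\}$. With probability tending to one, $|J_0|\ge cr$, $|J_1|\ge r/2$ and $\sum_{j\le r}z_j^2\le2r$.

The right side of (16) is at most $e^{o(r)}$. So $|F|\le r$ and $\|P_Fz\|^2\le r$ hold with $\pi_t$-mass $1-o_P(1)$, uniformly on $\mathcal I$. When $|F|\le r$, formula (15) applies, and it gives $\varrho_j\le Cp^{-a/2}$ for $j\in J_0$. By Markov's inequality, in the same uniform sense, $S$ omits at least half of $J_0$ and contains at least half of $J_1$. By (14), $H_S\asymp r\ell$ for such $S$.

Lemma 2(ii) and (2) now show that the event
$$c\,\frac{r\ell}n\le1-\tau\le C\,\frac{r\ell}n,\qquad |F|\le r,\qquad |S\setminus J|\ge r/4\tag{20}$$
has $\Pi^n$-mass $1-o_P(1)$. Let $\Pi'$ be $\Pi^n$ conditioned on (20).

Fix $S\setminus J$ satisfying the last two conditions of (20), and let $|t-\alpha|\le Cr\ell/n$. The moments in this paragraph are under $\pi_t(\cdot\mid S\setminus J)$. Put $\xi_j=1\{j\in S\}$, $\xi=\sum_{j\in J}\xi_j$ and $\upsilon=\operatorname{Var}\xi$. By (15) and $r\ell^2/n\to0$, each $\varrho_j$ with $j\in J$ lies in $[c,1-c]$. It is also a $C/r$-Lipschitz function of $\xi-\xi_j$. Therefore
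$$\operatorname{Cov}(\xi_j,\xi)=\mathbb E\varrho_j(1-\varrho_j)+\operatorname{Cov}(\varrho_j,\xi),\qquad |\operatorname{Cov}(\varrho_j,\xi)|\le\frac Cr(\upsilon+\sqrt\upsilon).$$
Summing over $J$ and using $N/r\to0$ gives $\upsilon\le N$. It follows that $\operatorname{Cov}(\xi_j,\xi)\asymp1$, and hence
$$\frac d{dt}\mathbb E_t(\xi\mid S\setminus J)=\frac12\sum_{j\in J}y_j^2\operatorname{Cov}(\xi_j,\xi)\asymp N\ell.$$

Let $\Psi=\mathbb E_\alpha(\xi\mid S\setminus J)-\xi$ when the last two conditions of (20) hold, and $\Psi=0$ otherwise. Under $Q_\alpha$, it has mean zero and variance at most $N$. Under $\Pi'$, given $(\tau,S\setminus J)$, it has variance at most $N$ and mean between $cm$ and $Cm$, where $m=Nr\ell^2/n$. Chebyshev's inequality gives
$$d(\Pi',Q_\alpha)\ge1-CN/m^2.$$
The Cauchy–Schwarz bound $\{\int\Psi\,d(\Pi'-Q_\alpha)\}^2\le2d(\Pi',Q_\alpha)\int\Psi^2\,d(\Pi'+Q_\alpha)$ gives
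$$d(\Pi',Q_\alpha)\ge cm^2/(m^2+N).$$
By (19), $m^2/N$ is of order $r^3\ell^{7/2}/n^2$ in (ii) and $r^3\ell^3/n^2$ in (iii). In each case this is $u_n^3$ with $s$ replaced by $r$. Since $d(\Pi^n,\Pi')=o_P(1)$, both conclusions follow. ∎

**Proof of Theorem 5:**

We may replace $\Pi^n$ by $\Pi^n(\cdot\mid S^\star)$. This is the mixture of the laws $\mathcal N(\sigma_0^2/\tau)$ with
$$\tau=\frac{\Gamma}{b_0/\sigma_0^2+\alpha\|(I-P_{S^\star})z\|^2/2}.$$
Put $\bar\tau=n/(n-s^\star)$. Jointly over the data and the posterior, $\log(\tau/\bar\tau)=O_P(n^{-1/2})$. By convexity and Lemma 1, the expected distance from $\mathcal N(\sigma_0^2/\bar\tau)$ is at most the mean of $\min\{1,\sqrt{s^\star}\,|\log(\tau/\bar\tau)|\}$. This tends to zero because $s^\star=o(n)$, which proves the first claim.

It remains to compute the distance between $\mathcal N(\sigma_0^2/\bar\tau)$ and $\mathcal N(\sigma_0^2)$. If $h=0$, it tends to zero by Lemma 1. If $h>0$, then $s^\star\to\infty$. The likelihood ratio is monotone in the standardized squared radius, so the distance equals
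$$\sup_{x>0}\big\{P(\chi^2_{s^\star}\le\bar\tau x)-P(\chi^2_{s^\star}\le x)\big\}.$$
The distribution function of $\sqrt{s^\star/2}\,\log(\chi^2_{s^\star}/s^\star)$ converges uniformly to $\Phi$, and $\sqrt{s^\star/2}\,\log\bar\tau\to h/\sqrt2$. The supremum therefore tends to $2\Phi(h/\sqrt8)-1$. ∎

## 6 Final Remarks

When $s\log p=o(\sqrt n)$, the inverse gamma prior reproduces the known-variance posterior for every design and every sparse signal, and Theorem 2 shows that its rate is optimal. Between $\sqrt n$ and $n^{2/3}$, it does so for most tuning parameters. Beyond $n^{2/3}$, it fails even for orthogonal designs.

Two cases remain open. The construction in Theorem 2 degenerates at $\alpha=1/2$, where the leading term of (8) vanishes. This is far from the values near one recommended in [2, 4]. The designs in that construction are also highly collinear. For a fixed $\alpha$, we do not know whether the exponent $2/3$ of Theorem 4 extends to Gaussian random designs, or to designs whose sparse eigenvalues are bounded above and below.
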